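\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\Proof}{\par\smallskip\noindent\upshape\underline{Proof:}\ }
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\FR}{\textsf{FRIDR($s$)}}
\newcommand{\IDR}{\textsf{IDR($s$)}}
\newcommand{\SR}{\textsf{SRIDR($s$)}}
\newcommand{\Mstab}{\textsf{$\mathcal{M}$($s$)stab($\ell$)}}

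\title{FRIDR($s$): A Smoothed Quasi-Optimality Theorem for Short-Recurrence Recycling in Sequences of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare Krylov subspace recycling by short recurrences with recycling that stores everything. For $t$ nonsymmetric linear systems with a common matrix we give a transpose-free method \FR{} that keeps $O(s+t)$ vectors. It needs fewer than $(1+t/s)\,n$ matrix-vector-products in total, where $n$ is the dimension of the sum of the $t$ Krylov subspaces.

We assume exact arithmetic, simple nonzero eigenvalues, $s\ge t$ complex Gaussian shadow vectors, prescribed Krylov dimensions, and right-hand sides that are fixed in advance and perturbed by Gaussian noise of level $\sigma$. For suitable relaxation parameters, which always exist, we prove that the residual exceeds the smallest residual over the entire sum by at most $\sigma^{-2t/s}$ times a polynomial. Its arguments are the matrix size, the eigenvector condition number, the inverse relative separation of the eigenvalues from each other and from zero, and the inverse failure probability.

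For one system the projection behind \IDR{} is quasi-optimal in a norm weighted by the eigencomponents of the right-hand side to the power $s/(s+1)$. This shows that a power of $\sigma$ must appear in the bound.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65F10, 65F50, 41A21, 60B20.

\noindent\textbf{Key words.} Sequences of linear systems, recycling, short recurrences, IDR, Sonneveld spaces, smoothed analysis, multiple orthogonal polynomials.

\section{Introduction}
Our subject is the iterative solution of linear systems
\begin{equation*}
\bA\bx^{(\iota)}=\bb^{(\iota)},\qquad \iota=1,\dots,t,
\end{equation*}
that share a regular matrix $\bA\in\C^{N\times N}$. A right-hand side becomes available only after the former system has been solved. The matrix need not be Hermitian, and cost is measured in matrix-vector-products (MVs) with $\bA$.

\subsection{Krylov Subspace Recycling}
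Suppose that a Krylov subspace of dimension $n_\iota$ is built for system $\iota$. With unlimited storage one could keep all these spaces and minimize the residual of system $t$ over their sum. We call this \emph{full recycling}. It retains every eigenvector that an earlier solution process has resolved, but it stores $n=n_1+\dots+n_t$ vectors. We ask how much of its convergence is available when the number of stored vectors may not grow with $n$.

\subsubsection{Literature Review}
The usual answer to the storage problem is to compress the old search space to a few vectors and discard the rest \cite{Parks,Survey}.

Neuenhofen proposed to recycle large spaces implicitly instead, with the stated aim of approximating recycling without compression \cite{N15}. For Hermitian matrices he and Gro\ss{} obtain residual-optimal methods of this kind \cite{NGross}. For nonsymmetric matrices his methods \SR{} \cite{N15} and \Mstab{} \cite{N16,NGreif} build on Induced Dimension Reduction (IDR) \cite{SvG,SlvG}. They carry a test space of dimension $Js$ to the next system in $O(s)$ vectors. The theory in \cite{N16}, which is our starting point, counts dimensions and so predicts finite termination. The faster convergence long before termination is observed there experimentally.

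Such convergence is hard to bound because IDR methods are oblique projections \cite{SS}. Exact residual minimization by short recurrences is impossible for general matrices \cite{FM}. Bounds of QMR type contain condition numbers produced by the Lanczos process, which are not known in advance \cite{FN}. Random shadow vectors exclude exact breakdowns \cite{Yeung}, but this says nothing about the size of a residual. Sonneveld \cite{So} explains the closeness of \IDR{} to GMRES for large $s$ by modelling the whole test space as random, although only $s$ of its $Js$ generators are. Rigorous singular value bounds for random block Krylov matrices, as in \cite{PV}, deteriorate exponentially with the depth $J$. We know of no published a priori bound that compares short-recurrence recycling for nonsymmetric systems with full recycling.

\subsubsection{Outline}
We first extend \SR{} so that it retains the old search spaces as well as the old test space. Its residual is then an oblique projection of the full-recycling residual, multiplied by the usual stabilization polynomial. The main work is to show that this projection is only polynomially large, however deep the Krylov subspaces are.

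\subsection{New Contributions}
All results are for exact arithmetic, a matrix with simple nonzero eigenvalues, and complex Gaussian shadow vectors.

The main result is Theorem~\ref{thm:main}. For $t\le s$ the method \FR{} uses $O(s)$ vectors and fewer than twice the MVs of full recycling. If the Krylov dimensions are prescribed, the relaxations are suitable, and the right-hand sides are fixed vectors plus Gaussian noise of level $\sigma$, then it matches the residual of full recycling up to $\sigma^{-2t/s}$ times a polynomial factor. This factor depends on $N$, on the conditioning and separation of the eigensystem, and on the failure probability. It does not depend on the number of iterations. So the bound also covers superlinear convergence and the benefit of correlated right-hand sides.

For a single, unperturbed system with no vanishing eigencomponent, Theorem~\ref{thm:single} identifies a weighted norm in which the projection behind \IDR{} is quasi-optimal. Corollary~\ref{cor:defl} treats a spectrum made of a cluster and any number of outliers, and it allows arbitrary right-hand sides that depend on earlier results.

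\subsection{Structure}
Section 2 describes the projection and the random model. Section 3 derives \FR{} and counts its cost. Section 4 proves the main theorem. Section 5 treats single systems and the deflation of outliers.

\section{Induced Dimension Reduction as a Projection}
Norms without index are Euclidean, and $e_\alpha$ denotes a unit vector.

\subsection{Search Spaces and Test Spaces}
We write $\cK_j(\bA;\mathbf{C})=\operatorname{range}[\mathbf{C},\bA\mathbf{C},\dots,\bA^{j-1}\mathbf{C}]$.

\begin{Definition}[Test Spaces and Stabilization Polynomials]
Given shadow vectors $\bP\in\C^{N\times s}$ and nonzero relaxations $\omega_1,\omega_2,\dots$, set
\[
\cT_j:=\cK_j(\bA^H;\bP),\qquad \cT_0:=\{0\},\qquad p_{i,j}(z):=\prod_{k=i+1}^{j}(1-\omega_kz).
\]
\end{Definition}
The Sonneveld space of level $j$ is $p_{0,j}(\bA)\,\cT_j^\perp$, cf.\ \cite{Gutknecht}. We need two elementary facts. First, $\bA$ maps $\cT_{j+1}^\perp$ into $\cT_j^\perp$. Second, since $p_{0,j}$ has exact degree $j$,
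\begin{equation}\label{eq:level}
\text{for }\bv\perp\cT_j:\qquad \bP^Hp_{0,j}(\bA)\bv=0\iff\bv\perp\cT_{j+1}.
\end{equation}

\begin{Definition}[Optimal and Projected Residual]
\emph{Budgets} are positive multiples $n_1,\dots,n_t$ of $s$ with $n:=n_1+\dots+n_t\le N$. Put $J:=n/s$ and
\[
\cU:=\cK_{n_1}(\bA;\bb^{(1)})+\dots+\cK_{n_t}(\bA;\bb^{(t)}).
\]
The \emph{optimal residual} $\br_\star$ is the shortest vector in $\bb^{(t)}+\bA\,\cU$. The \emph{projected residual} $\hat\br$ is the vector in $\bb^{(t)}+\bA\,\cU$ that is orthogonal to $\cT_J$.
\end{Definition}
Thus $\br_\star$ is the residual of full recycling. For $t=1$ it is the GMRES residual, and for equal budgets it is a block GMRES residual. The vector $\hat\br$ belongs to a Lanczos process with several left and right starting vectors \cite{ABFH,YC}.

\subsection{The Random Model}
A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. We use the following assumptions.
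\begin{itemize}
\item[(A1)] $\bA=\bX\Lambda\bX^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and the $\lambda_k$ are distinct and nonzero. We scale $\|\bX\|=1$, put $\lambda_0:=0$, and define
\[
\kappa:=\|\bX^{-1}\|,\qquad \delta:=\min_{0\le j<k\le N}|\lambda_j-\lambda_k|,\qquad \gamma:=\frac1\delta\max_{0\le j<k\le N}|\lambda_j-\lambda_k|.
\]
\item[(A2)] The entries of $\bP$ are independent standard complex Gaussians.
\item[(A3)] $\bb^{(\iota)}=\bb_0^{(\iota)}+\sigma\boldsymbol\xi^{(\iota)}$ with fixed vectors $\|\bb_0^{(\iota)}\|\le1$ and $0<\sigma\le1$. The entries of all $\boldsymbol\xi^{(\iota)}$ are independent standard complex Gaussians, independent of $\bP$.
\end{itemize}
The vectors $\bb_0^{(\iota)}$ are otherwise arbitrary. For instance, each may be defined through the exact solution of the former unperturbed system.

In the eigenvector basis the data are
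\[
B:=\Lambda\bX^{-1}[\bb^{(1)},\dots,\bb^{(t)}]\in\C^{N\times t},\qquad G:=(\bP^H\bX)^T\in\C^{N\times s}.
\]
Let $V\in\C^{N\times n}$ have the columns $\Lambda^aBe_\iota$, indexed by $(\iota,a)$ with $0\le a<n_\iota$. Let $W\in\C^{N\times n}$ have the columns $\Lambda^aGe_i$ with $1\le i\le s$ and $0\le a<J$. Then $\bA\,\cU=\bX\operatorname{range}(V)$ and $\cT_J^\perp=\bX\ker(W^T)$.

\begin{Lemma}[No Breakdown]\label{lem:regular}
Under (A1)--(A3), almost surely $W^TV$ and $W^T\Lambda^{-1}V$ are regular for all budgets. For $t=1$ this also holds if (A3) is replaced by a fixed right-hand side for which $B$ has no zero entry.
\Proof
The two determinants are polynomials in $(B,G)$, and this pair has a density. So it suffices to find one pair for which they do not vanish. Let the last $N-n$ rows of $B$ and $G$ be zero. Fill the first $n$ rows with unit vectors, using $e_\iota^T$ exactly $n_\iota$ times in $B$ and each $e_i^T$ exactly $J$ times in $G$. Up to permutations, the first $n$ rows of $V$ and of $W$ are then block diagonal with regular Vandermonde blocks. For $t=1$ and fixed $B$, take the same $G$. The first $n$ rows of $V$ form a Vandermonde matrix with rescaled rows. q.e.d.
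\end{Lemma}
Hence $\hat\br$ exists and is unique. With the projector $\Pi:=V(W^TV)^{-1}W^T$ we have
\begin{equation}\label{eq:proj}
\hat\br=\bX(I-\Pi)\bX^{-1}\br_\star .
\end{equation}

\section{Full Recycling in IDR Methods}
\subsection{Records}
For a tuple $f=(f_1,\dots,f_t)$ of polynomials write $f[\bb]:=\sum_\iota f_\iota(\bA)\bb^{(\iota)}$. In this section $n_t$ denotes the part of the last budget that has been used so far, possibly $0$, and always $Js=n_1+\dots+n_t$. Put
\[
\cF_j:=\{f:\ \deg f_\iota\le n_\iota\text{ for all }\iota,\ \ f[\bb]\perp\cT_j\}.
\]

\begin{Definition}[Record, Signature, State]
A \emph{record} is a triple $(\bv,\bu,f)$ with
\[
\bv=p_{0,J-1}(\bA)f[\bb]=\sum_\iota f_\iota(0)\,\bb^{(\iota)}+\bA\bu .
\]
The \emph{signature} of a triple is the vector in $\C^{t+s}$ formed by the coefficients of $z^{n_\iota}$ in $f_\iota$, $\iota=1,\dots,t$, followed by $\bP^H\bv$. A \emph{state} is a list of records whose tuples form a basis of $\cF_{J-1}$.
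\end{Definition}
The operation \textsc{Reduce} subtracts from a triple the linear combination of the state that has the same signature.

\subsection{The FRIDR($s$) Method}
Algorithm~\ref{alg} gives the method, whose name stands for \emph{full recycling IDR}. Its recycling loop is the modified IDR-cycle of \SR{} \cite{N15,N16}. Its main loop advances $s+t$ vectors, as in block IDR \cite{Du}. The added ingredient is that \textsc{Reduce} also controls polynomial degrees, in the manner of order basis algorithms \cite{BL}. This fixes the search space to be $\cU$.

\begin{algorithm}[ht]
\caption{\FR{} for system $t$. The state, $J$, the budgets and the relaxations are kept between calls.}\label{alg}
\begin{algorithmic}[1]
\If{$t=1$}
\State state $:=$ $(\bb^{(1)},0,1)$ and $(\bA^j\bb^{(1)},\bA^{j-1}\bb^{(1)},z^j)$, $j=1,\dots,s$;\quad $J:=1$;\quad $n_1:=s$
\Else
\State $(\bv,\bu,h):=(\bb^{(t)},0,0)$ \Comment{$h$ has $t-1$ components}
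\For{$j=1,\dots,J-1$} \Comment{recycling loop}
\State $(\bv,\bu,h):=\textsc{Reduce}(\bv,\bu,h)$
\State $(\bv,\bu,h):=(\bv-\omega_j\bA\bv,\ \bu-\omega_j\bv,\ (1-\omega_jz)h)$
\EndFor
\State Set $f_t:=0$ in all old records, add $(\bv,\bu,(h,1))$ to the state, and set $n_t:=0$.
\EndIf
\While{$n_t$ is below its budget} \Comment{IDR-cycle}
\State $R_\iota:=$ the combination of the state with signature $e_\iota$, for $\iota=1,\dots,t$
\For{$\alpha=t,\dots,t+s-1$}
\State $R_{\alpha+1}:=\textsc{Reduce}(\bA\bv,\bv,zf)$, where $(\bv,\bu,f)=R_\alpha$
\EndFor
\State Choose $\omega_J\ne0$.
\State state $:=$ all $(\bv-\omega_J\bA\bv,\ \bu-\omega_J\bv,\ f)$ with $(\bv,\bu,f)=R_1,\dots,R_{t+s}$
\State $J:=J+1$;\quad $n_t:=n_t+s$
\EndWhile
\State Find the combination $(\bv,\bu,f)$ of the state with $\bP^H\bv=0$ and $f(0)=e_t$.
\State \Return $\bx^{(t)}:=-\bu$
\end{algorithmic}
\end{algorithm}

\begin{Lemma}[Residual and Cost]\label{lem:alg}
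Let the matrices of Lemma~\ref{lem:regular} be regular for all intermediate budgets. Then Algorithm~\ref{alg} is well defined and
\[
\bb^{(t)}-\bA\bx^{(t)}=p_{0,J-1}(\bA)\,\hat\br .
\]
System $t$ costs $(n_1+\dots+n_{t-1})/s+(1+t/s)\,n_t-1$ MVs. All $t$ systems together cost $(1+t/s)\,n-t$ MVs.
\Proof
\emph{Signatures.} The tuples with $\deg f_\iota\le n_\iota$ form a space of dimension $Js+t$. As $W^T\Lambda^{-1}V$ is regular, the $t$ coefficients of the $z^{n_\iota}$ and the $Js$ numbers $\bP^H\bA^af[\bb]$, $a<J$, are coordinates on it. Hence $\dim\cF_{J-1}=s+t$ and $\dim\cF_J=t$. By \eqref{eq:level}, the signature is a bijection from the span of a state onto $\C^{t+s}$. So \textsc{Reduce} is well defined. Line 2 clearly produces a state.

\emph{Recycling loop.} We claim that after step $j$
\[
\bv=p_{0,j}(\bA)\hat\bv_j,\qquad \hat\bv_j:=\bb^{(t)}+p_{j,J-1}(\bA)h[\bb]\perp\cT_j,\qquad \deg h_\iota\le n_\iota .
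\]
This holds for $j=0$. Suppose that in step $j$ \textsc{Reduce} subtracts the record of $f\in\cF_{J-1}$. The components of $h-f$ have degrees below $n_\iota$, so the new tuple $(1-\omega_jz)(h-f)$ obeys the degree bound. Moreover
\[
\hat\bv_j=\hat\bv_{j-1}-p_{j-1,J-1}(\bA)f[\bb].
\]
The polynomial has degree $J-j$, so $\hat\bv_j\perp\cT_{j-1}$. The reduced vector equals $p_{0,j-1}(\bA)\hat\bv_j$ and is annihilated by $\bP^H$. Thus $\hat\bv_j\perp\cT_j$ by \eqref{eq:level}, and the claim follows. Both lines of the loop also preserve $\bv=\bb^{(t)}+\sum_\iota h_\iota(0)\bb^{(\iota)}+\bA\bu$. So line 9 adds a record with tuple in $\cF_{J-1}$. It is independent of the old ones, and we again have a state.

\emph{IDR-cycle.} The tuples of $R_1,\dots,R_t$ are a basis of $\cF_J$. By induction on $a=0,\dots,s$, the tuple of $R_{t+a}$ satisfies
\[
f[\bb]\perp\cT_J,\qquad \deg f_\iota<n_\iota\ \ (\iota<t),\qquad \deg f_t=n_t+a .
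\]
Indeed, multiplication by $z$ raises the degrees by one and leaves orthogonality to $\cT_{J-1}$. Then \textsc{Reduce} restores orthogonality to $\cT_J$ and the degree bounds for $\iota<t$, and it does not change the leading term of $f_t$. The $s+t$ tuples are therefore independent. They form a basis of the space $\cF_{J-1}$ that belongs to the updated $J$ and $n_t$. Line 17 supplies the new factor of the stabilization polynomial.

\emph{Output and cost.} The condition $\bP^H\bv=0$ selects $\cF_J$. On this space $f\mapsto f(0)$ is injective because $W^TV$ is regular, hence it is bijective. For $f(0)=e_t$ we get $f[\bb]=\hat\br$ and $\bv=\bb^{(t)}+\bA\bu$. Line 2 costs $s$ MVs and the recycling loop costs $J-1$. An IDR-cycle costs $s+t$, one for each $R_\alpha$. Summation gives both counts. q.e.d.
\end{Lemma}

\subsection{Properties of FRIDR($s$) compared to Full Recycling}
A record consists of two vectors and $O(n)\le O(N)$ polynomial coefficients. So the storage is that of $O(s+t)$ vectors, and the arithmetic is $O((s+t)N)$ per MV on average. Table~\ref{tab} uses the cost measures of \cite{N16}. The ratio of reduced dimensions to MVs over the whole sequence is at least $s/(s+t)$.

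\begin{table}[ht]
\centering
\begin{tabular}{||c||l|l|l||}
\hline\hline
\textbf{Method}&\textbf{\#MVs}&\textbf{\#RDs}&\textbf{\#Columns}\\\hline
full recycling&$n$&$n$&at least $n$\\
\IDR{} on each system separately&$(1+1/s)\,n$&$n_t$&$O(s)$\\
\FR&$(1+t/s)\,n-t$&$n$&$O(s+t)$\\
\hline\hline
\end{tabular}
\caption{Total MVs for $t$ systems with the same budgets, dimension of the test space for the last system, and number of stored vectors.}\label{tab}
\end{table}

\section{Quasi-Optimality of Short-Recurrence Recycling}
For a failure probability $0<\theta<1$ put
\[
H:=8N\kappa/\theta .
\]

\begin{Theorem}[Comparison with Full Recycling]\label{thm:main}
Assume (A1)--(A3) and exact arithmetic, and fix budgets $n_1,\dots,n_t$. With probability at least $1-\theta$, for every choice of nonzero relaxations, Algorithm~\ref{alg} does not break down and
\begin{equation}\label{eq:main}
\|\bb^{(t)}-\bA\bx^{(t)}\|\ \le\ \mu\,H^9\gamma\left(\frac{H^3\gamma}{\sigma}\right)^{2t/s}\ \min_{\bx\in\cU}\|\bb^{(t)}-\bA\bx\|,
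\end{equation}
where $\mu:=\max_{1\le k\le N}|p_{0,J-1}(\lambda_k)|$. In particular, if $t\le s$ and all $|\omega_j|\le1/(N\|\bA\|)$, the factor in front of the minimum is at most $3H^{15}\gamma^3\sigma^{-2t/s}$.
\end{Theorem}

\begin{Remark}[Scope of the Theorem]\upshape\mbox{}
\begin{enumerate}
\item The small relaxations show that a bounded $\mu$ is available for every spectrum. If the spectrum lies in a disc $|1-\omega z|\le1$, then $\omega_j=\omega$ gives $\mu\le1$.
\item Replacing $\theta$ by $\theta/Q$ covers any $Q$ prescribed lists of budgets at once. With $Q=N$ this includes the residual after every IDR-cycle of a prescribed run.
\item The noise may be added on purpose, below the tolerance. Its level enters only with the exponent $2t/s$. The minimum in \eqref{eq:main} refers to the perturbed right-hand sides.
\item Polynomial conditioning and separation are typical in the following sense. If $\|\bA\|\le1$ and $0<\eta<1/2$, then adding independent complex Gaussian entries of variance $\eta^2/N$ gives, with probability $1-O(1/N)$, an eigenvector condition number of at most $N^2/\eta$ and eigenvalue gaps of at least $\eta^4/N^5$ \cite[Thm.~1.4]{Banks}.
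\item We have not optimized the exponents of $H$.
\end{enumerate}
\end{Remark}

\paragraph{Intuition}
The moment matrix $W^TV$ can be exponentially ill-conditioned, so we never estimate its inverse. We use only \emph{relative} sensitivities. Each quantity below is a quotient of two affine functions of any single entry of $B$ or $G$. Its logarithmic derivative is therefore moderate with high probability, however large or small the quantity is. An exact identity turns these local bounds into a comparison between different parts of the spectrum.

\subsection{A Matrix of Determinant One}
For a vector polynomial $q\in\C[z]^s$ define $\zeta(q)\in\C^N$ and a column of $t+s$ functions by
\[
\zeta(q)_k:=\sum_{i=1}^sG_{ki}\,q_i(\lambda_k),\qquad
y(q;z):=\begin{pmatrix}B^T(zI-\Lambda)^{-1}\zeta(q)\\ q(z)\end{pmatrix}.
\]
Since $V^TW$ is regular, the following conditions determine $q^{(1)},\dots,q^{(t+s)}$ uniquely:
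\begin{align*}
\deg q^{(\iota)}&<J,& V^T\zeta(q^{(\iota)})&=e_{(\iota,n_\iota-1)},&&\iota=1,\dots,t,\\
\deg(q^{(t+i)}-z^Je_i)&<J,& V^T\zeta(q^{(t+i)})&=0,&&i=1,\dots,s.
\end{align*}
Let $Y(z)$ be the square matrix with columns $y(q^{(\alpha)};z)$. This is a discrete form of the Riemann--Hilbert matrix for multiple orthogonal polynomials of mixed type \cite{DK}. We single out its first column and write
\[
q:=q^{(1)},\qquad \zeta:=\zeta(q)\ne0,\qquad y(z):=Y(z)e_1 .
\]
Thus $y_\iota(z)=\sum_jB_{j\iota}\zeta_j/(z-\lambda_j)$ and $y_{t+i}=q_i$. Let $c_{j\beta}$ be the entries of the $N\times(t+s)$ matrix $[B,G]$, and put $D_{j\beta}:=c_{j\beta}\,\partial/\partial c_{j\beta}$.

The next proof uses the Liouville argument that is standard for isomonodromic deformations \cite{JMU}.

\begin{Lemma}[Transfer Identity]\label{lem:transfer}
For $z,w$ outside the spectrum, $M:=Y(z)Y(w)^{-1}$ has determinant $1$ and
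\begin{equation}\label{eq:transfer}
M_{\alpha\beta}\,y_\beta(w)=(e_1)_\beta\,y_\alpha(z)\pm\sum_{j=1}^N\frac{z-\lambda_j}{w-\lambda_j}\,D_{j\beta}\,y_\alpha(z),
\end{equation}
with the sign $+$ for $\beta\le t$ and $-$ for $\beta>t$.
\Proof
Expanding the resolvent at infinity, the defining conditions give
\begin{equation}\label{eq:infty}
Y(z)=\operatorname{diag}(z^{-n_1},\dots,z^{-n_t},z^J,\dots,z^J)\,\big(I+O(1/z)\big).
\end{equation}
Let $K_j$ be the square matrix of size $t+s$ whose upper right $t\times s$ block is $(B_{j\iota}G_{ji})_{\iota,i}$ and whose other entries vanish. Put $K(z):=\sum_jK_j/(z-\lambda_j)$. Difference quotients of polynomials are polynomials, so
\[
Y=(I+K)\,T
\]
with a polynomial matrix $T$. Hence $\det Y=\det T$ is a polynomial. It tends to $1$ by \eqref{eq:infty} and $n=Js$. So it equals $1$, and $T^{-1}$ is a polynomial matrix too. Define
\[
C_{j\beta}:=T(\lambda_j)^{-1}\,(D_{j\beta}K_j)\,T(\lambda_j).
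\]

Let $E:=e_\beta e_\beta^T$. We have $(I+K)^{-1}=I-K$, $KEK=0$ and $EK_j-K_jE=\pm D_{j\beta}K_j$. So $Y^{-1}EY=T^{-1}(E+EK-KE)T$ has at most simple poles, with residues $\pm C_{j\beta}$. By \eqref{eq:infty} it tends to $E$. Therefore
\begin{equation}\label{eq:pf}
Y(w)^{-1}E\,Y(w)=E\pm\sum_j\frac{C_{j\beta}}{w-\lambda_j}.
\end{equation}
Similarly,
\[
Y^{-1}D_{j\beta}Y=T^{-1}D_{j\beta}T+\frac{T^{-1}(D_{j\beta}K_j)\,T}{z-\lambda_j}
\]
has at most one pole, with residue $C_{j\beta}$, and it is $O(1/z)$ by \eqref{eq:infty}. Hence it equals $C_{j\beta}/(z-\lambda_j)$, that is,
\[
Y(z)\,C_{j\beta}=(z-\lambda_j)\,D_{j\beta}Y(z).
\]
Multiply \eqref{eq:pf} by $e_\alpha^TY(z)$ from the left and by $e_1$ from the right. q.e.d.
\end{Lemma}

\subsection{Sensitivities}
From now on $r\in\C^N$ is a vector that may depend on $B$ but not on $G$, and $\hat r:=(I-\Pi)r$. For a scalar function $h$ of $(B,G)$ define its \emph{sensitivity} to column $\beta$ by
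\[
S_\beta(h):=\sum_{j=1}^N\frac{|D_{j\beta}h|}{|h|}\qquad(0/0:=0).
\]
We bound it by averaging over one variable at a time, an idea familiar from random Schr\"odinger operators \cite{AM}.

\begin{Lemma}[Expected Sensitivity]\label{lem:sens}
Assume (A1)--(A3), and fix $z$ outside the spectrum. For all $\alpha\le t+s$, $i\le s$, $\iota\le t$ and $k\le N$,
\begin{gather*}
\E\,S_{t+i}(y_\alpha(z))\le8N\kappa,\qquad \E\,S_{t+i}(r^T\zeta)\le8N\kappa,\qquad \E\,|G_{ki}|^{-1}\le2\kappa,\\
\E\,S_\iota(y_\alpha(z))\le12N\kappa/\sigma,\qquad \E\,|B_{k\iota}|\le2\kappa|\lambda_k|,\qquad \E\,|B_{k\iota}|^{-1}\le2/(\sigma|\lambda_k|).
\end{gather*}
The first line also holds for a fixed $B$ as in Lemma~\ref{lem:regular}.
\Proof
Each of the functions $h=y_\alpha(z)$ and $h=r^T\zeta$ has the form
\[
h=a^T(V^TW)^{-1}e=-\det\begin{pmatrix}V^TW&e\\a^T&0\end{pmatrix}\Big/\det(V^TW),\qquad e:=e_{(1,n_1-1)}.
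\]
Here $a$ is constant for $h=q_i(z)$, it is $W^T(zI-\Lambda)^{-1}Be_\iota$ for $h=y_\iota(z)$, and it is $W^Tr$ for $h=r^T\zeta$. Let $c$ be one entry of $G$, or of $B$ when $h=y_\alpha(z)$. Changing $c$ changes both matrices linearly, by a matrix of rank at most one. So both determinants are affine in $c$, and
\[
\frac{|c\,\partial h/\partial c|}{|h|}\le\frac{|c|}{|c-c_1|}+\frac{|c|}{|c-c_2|},
\]
where the roots $c_1,c_2$ depend only on the other entries. A term is absent if its determinant does not depend on $c$.

If $0\le\varphi\le1/\pi$ on $\C$ and $\int\varphi\le1$, then $\int\varphi(\xi)/|\xi-\xi_0|\le2$. Indeed, the integral is largest when $\varphi=1/\pi$ on the unit disc around $\xi_0$. This applies to $\pi^{-1}e^{-|\xi|^2}$ and to $\pi^{-1}|\xi|e^{-|\xi|^2}$. Given all other entries, $c$ has the law of $m+v\xi$ with $\xi$ standard Gaussian, $v$ deterministic and $\E|m|\le\E|c|$. Hence, for any $c_0$ that depends only on the other entries,
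\[
\E\frac1{|c-c_0|}\le\frac2v,\qquad \E\frac{|c|}{|c-c_0|}\le2+\frac{2\,\E|c|}{v}.
\]
The number $v^{-2}$ is a diagonal entry of the inverse covariance matrix. For $c=G_{ki}$ this gives $v=1/\|e_k^T\bX^{-1}\|\ge1/\kappa$, and $\E|c|^2=\|\bX e_k\|^2\le1$. For $c=B_{k\iota}$ it gives $v=\sigma|\lambda_k|/\|\bX e_k\|\ge\sigma|\lambda_k|$, and $\E|c|\le\kappa(1+\sigma)|\lambda_k|$. Summing over the $N$ rows proves the lemma. q.e.d.
\end{Lemma}

Put $\rho:=\delta/2$, and let $\Gamma_k$ be the circle of radius $\rho$ around $\lambda_k$. Define
\[
L_\beta(z):=\sum_{\alpha=1}^{t+s}\big(1+3\gamma\,S_\beta(y_\alpha(z))\big),\qquad
L_\beta:=\sum_{k=1}^N\ \operatorname*{mean}_{z\in\Gamma_k}L_\beta(z).
\]
All randomness in the final bound enters through the following eight quantities.
\begin{align*}
F_1&:=\frac1s\sum_iL_{t+i},&\E F_1&\le50N^3\kappa\gamma,\\
F_2&:=\frac1s\sum_iS_{t+i}(r^T\zeta),&\E F_2&\le8N\kappa,\\
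F_3&:=\|G\|_F,&\E F_3&\le N,\\
F_4&:=\frac1s\sum_{i,k}|G_{ki}|^{-1},&\E F_4&\le2N\kappa,\\
F_5&:=\frac1s\sum_{i,k}\frac{\|q(\lambda_k)\|}{|q_i(\lambda_k)|},&\E F_5&\le3N^{3/2},\\
F_6&:=\frac1t\sum_\iota L_\iota,&\E F_6&\le74N^3\kappa\gamma/\sigma,\\
F_7&:=\frac1t\sum_{\iota,k}|B_{k\iota}|,&\E F_7&\le2N\kappa\max_{k\ge1}|\lambda_k|,\\
F_8&:=\frac1t\sum_{\iota,k}|B_{k\iota}|^{-1},&\E F_8&\le2N\big/\big(\sigma\min_{k\ge1}|\lambda_k|\big).
\end{align*}
Except for $F_5$, the bounds follow from Lemma~\ref{lem:sens}, Fubini's theorem, $\E|G_{ki}|^2\le1$ and $s,t\le N$. For $F_5$, let $U$ be a unitary $s\times s$ matrix. Replacing $G$ by $GU$ preserves its law and replaces $q$ by $U^{-1}q$. So $q(\lambda_k)$, when nonzero, has the direction of a standard Gaussian vector $\xi\in\C^s$. Finally, $\E(\|\xi\|/|\xi_1|)\le1+2\sqrt{s-1}\le3\sqrt N$.

\subsection{Proof of the Comparison Theorem}
For a rational function $h$ let $\langle h\rangle_k$ be the geometric mean of $|h|$ over $\Gamma_k$. It is multiplicative in $h$. Jensen's formula gives $|h(\lambda_k)|\le\langle h\rangle_k$ if $h$ has no pole on or inside $\Gamma_k$. Every point of $\Gamma_k$ has distance at least $\rho$ from the spectrum. Applying Jensen's formula after multiplication by $z-\lambda_k$, we get for any numbers $a_j$
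\begin{equation}\label{eq:jensen}
\frac{|a_k|}{\rho}\le\Big\langle\sum_j\frac{a_j}{z-\lambda_j}\Big\rangle_k\le\frac1\rho\sum_j|a_j| .
\end{equation}
Let $\Phi:=y_1y_2\cdots y_{t+s}$.

\begin{Lemma}[Circle Estimates]\label{lem:circle}
If $F_1,\dots,F_6$ are finite, then for all $k,l$
\begin{align}
|\zeta_l|^{s+t}\prod_\iota|B_{l\iota}|&\le\rho^t\,(F_1F_3F_5)^s\,F_6^t\,\langle\Phi\rangle_k,\label{eq:a}\\
|\hat r_k|^s\prod_i\langle q_i\rangle_k&\le\big(F_2F_4\,|r^T\zeta|\big)^s.\label{eq:b}
\end{align}
\Proof
For $z\in\Gamma_k$ and $w\in\Gamma_l$ we have $|z-\lambda_j|/|w-\lambda_j|\le3\gamma$. For almost every $z$ all sensitivities are finite, and \eqref{eq:transfer} gives
\[
|M_{\alpha\beta}\,y_\beta(w)|\le\big(1+3\gamma\,S_\beta(y_\alpha(z))\big)\,|y_\alpha(z)| .
\]
The matrix with the entries $M_{\alpha\beta}\,y_\beta(w)$ has determinant $\Phi(w)$. Expanding it over permutations yields
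\[
|\Phi(w)|\le|\Phi(z)|\prod_\beta L_\beta(z).
\]
Take geometric means over $z$ and $w$. Geometric means are bounded by arithmetic means, so
\[
\langle\Phi\rangle_l\le\langle\Phi\rangle_k\prod_\beta L_\beta\le F_1^sF_6^t\,\langle\Phi\rangle_k .
\]
On the other hand, Jensen's formula and \eqref{eq:jensen} give
\[
\langle\Phi\rangle_l\ge\prod_i|q_i(\lambda_l)|\ \prod_\iota\frac{|B_{l\iota}\zeta_l|}{\rho},
\]
while $|\zeta_l|^s\le F_3^s\|q(\lambda_l)\|^s\le(F_3F_5)^s\prod_i|q_i(\lambda_l)|$. This proves \eqref{eq:a}.

For \eqref{eq:b}, differentiate $\zeta=W(V^TW)^{-1}e_{(1,n_1-1)}$. This gives $\partial\zeta/\partial G_{ji}=q_i(\lambda_j)(I-\Pi^T)e_j$, hence
\begin{equation}\label{eq:deriv}
D_{j,t+i}(r^T\zeta)=G_{ji}\,q_i(\lambda_j)\,\hat r_j .
\end{equation}
The quotient $(q_i(z)-q_i(\lambda))/(z-\lambda)$ is a polynomial in $\lambda$ of degree below $J$, and $W^T\hat r=0$. Therefore
\[
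q_i(z)\sum_j\frac{G_{ji}\hat r_j}{z-\lambda_j}=\sum_j\frac{G_{ji}\,q_i(\lambda_j)\,\hat r_j}{z-\lambda_j}=\sum_j\frac{D_{j,t+i}(r^T\zeta)}{z-\lambda_j}.
\]
Use the lower bound of \eqref{eq:jensen} on the left and the upper bound on the right:
\[
\langle q_i\rangle_k\,|G_{ki}\hat r_k|\le S_{t+i}(r^T\zeta)\,|r^T\zeta| .
\]
The product over $i$ gives \eqref{eq:b}. q.e.d.
\end{Lemma}

\noindent\underline{Proof of Theorem~\ref{thm:main}:}
Take $r:=\bX^{-1}\br_\star$, which depends only on $B$. Choose $l$ with $|\zeta_l|$ maximal. By \eqref{eq:jensen}, $\langle y_\iota\rangle_k\le|\zeta_l|\sum_j|B_{j\iota}|/\rho$ for $\iota\le t$. Inserting this into \eqref{eq:a} gives, for every $k$,
\[
|\zeta_l|^s\le(F_1F_3F_5)^s\,(F_6F_7F_8)^t\prod_i\langle q_i\rangle_k .
\]
Multiply by $|\hat r_k|^s$, apply \eqref{eq:b}, and use $|r^T\zeta|\le|\zeta_l|\,\|r\|_1$. The nonzero factor $|\zeta_l|^s$ cancels, and we obtain
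\[
\|\hat r\|_\infty\le F_1F_2F_3F_4F_5\,(F_6F_7F_8)^{t/s}\,\|r\|_1 .
\]
By Markov's inequality, with probability at least $1-\theta$ each of the eight quantities is at most $8/\theta$ times the stated bound on its expectation. Then
\begin{equation}\label{eq:Fbar}
F_1\cdots F_5\le\bar F:=2400\,(8/\theta)^5N^{15/2}\kappa^3\gamma,\qquad N\kappa\,(1+\bar F)\le H^9\gamma,
\end{equation}
and
\[
F_6F_7F_8\le296\,(8/\theta)^3N^5\kappa^2\gamma^2/\sigma^2\le(H^3\gamma/\sigma)^2 .
\]
By Lemma~\ref{lem:alg} and \eqref{eq:proj}, the residual is $\bX\,p_{0,J-1}(\Lambda)\,\hat r$. Its norm is at most $\mu\sqrt N\|\hat r\|_\infty$. Since $\|r\|_1\le\sqrt N\kappa\|\br_\star\|$, this proves \eqref{eq:main}. The event used does not involve the relaxations. If all $|\omega_j|\le1/(N\|\bA\|)$, then $\mu\le(1+1/N)^N<3$. q.e.d.

\section{Consequences for Single Systems and Long Sequences}
\subsection{The Efficiency Ratio as an Exponent}
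For $t=1$ we have $\hat\br=f(\bA)\bb$ with $\deg f\le n$ and $f(0)=1$. This $f$ is the Lanczos part of the residual polynomial of \IDR{} after $J$ cycles \cite{SvG,So}. In \cite{N16} the number $s/(s+1)$ is called the efficiency ratio, because it counts reduced dimensions per MV. It also determines the norm in which $f$ is nearly optimal.

\begin{Theorem}[Weighted Quasi-Optimality]\label{thm:single}
Assume (A1), (A2) and $t=1$. Fix a budget $n$ and a vector $\bb$ such that $b:=\bX^{-1}\bb$ has no zero entry. With probability at least $1-\theta$,
\[
\max_k|b_k|^{\frac s{s+1}}|f(\lambda_k)|\ \le\ H^9\gamma^2\min_{\substack{\deg g\le n\\ g(0)=1}}\ \max_k|b_k|^{\frac s{s+1}}|g(\lambda_k)| .
\]
\Proof
Let $g$ attain the minimum and take $r:=g(\Lambda)b$. Then $\hat r=f(\Lambda)b$ and $B=\Lambda b$. We work on the event that $F_1,\dots,F_5$ obey their Markov bounds, which needs only the randomness of $G$. The functions $y_\alpha$ depend on $(B,G)$ only through the products $B_jG_{ji}$. So $D_{j1}y_\alpha=\sum_iD_{j,1+i}\,y_\alpha$, and $F_6\le sF_1$.

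Put $\Sigma:=\sum_j|r_j\zeta_j|$. Summing \eqref{eq:deriv} over $i$ gives $\zeta_j\hat r_j$, hence $\sum_j|\zeta_j\hat r_j|\le sF_2\Sigma$. Write $r-\hat r=\phi(\Lambda)B$ with $\deg\phi<n$. Since $\sum_j\lambda_j^aB_j\zeta_j=0$ for $a\le n-2$,
\[
\phi(z)\,y_1(z)=\sum_j\frac{(r_j-\hat r_j)\,\zeta_j}{z-\lambda_j}.
\]
Jensen's formula and \eqref{eq:jensen} give $|r_k-\hat r_k|\,\langle y_1\rangle_k\le|B_k|(1+sF_2)\Sigma/\rho$. Multiplying by \eqref{eq:b},
\[
|\hat r_k|^s\,|r_k-\hat r_k|\,\rho\,\langle\Phi\rangle_k\le|B_k|\,(F_2F_4)^s(1+sF_2)\,\Sigma^{s+1}.
\]
Put $\nu:=\sum_j|r_j|\,|B_j|^{-1/(s+1)}$. By \eqref{eq:a} we have $\langle\Phi\rangle_k>0$ and
\[
\Sigma^{s+1}\le\nu^{s+1}\max_l|B_l|\,|\zeta_l|^{s+1}\le\nu^{s+1}(F_1F_3F_5)^s\,sF_1\,\rho\,\langle\Phi\rangle_k .
\]
On our event $sF_1(1+sF_2)\le\bar F$. Hence $|\hat r_k|^s|r_k-\hat r_k|\le|B_k|(\bar F\nu)^{s+1}$. So one of $|\hat r_k|$ and $|r_k-\hat r_k|$ is at most $|B_k|^{1/(s+1)}\bar F\nu$. In both cases
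\[
|\hat r_k|\,|B_k|^{-1/(s+1)}\le(1+\bar F)\,\nu .
\]
Insert $B_k=\lambda_kb_k$, use $|\lambda_k/\lambda_j|\le\gamma$, bound the sum $\nu$ by $N$ times its largest term, and apply \eqref{eq:Fbar}. q.e.d.
\end{Theorem}

GMRES weights the eigenvalue $\lambda_k$ by $|b_k|$, up to the factor $\kappa$. The IDR projection therefore gives too much weight to tiny components, and less so as $s$ grows. The next example shows that this affects the residual.

\begin{Example}[A Power of $\sigma$ is Necessary]\upshape
Fix $s$, let $n$ be a large multiple of $s$, and put $N:=3n$. Let $\bA$ be diagonal. Its \emph{inner} eigenvalues are the $n$-th roots of unity, and its \emph{outer} eigenvalues are twice the $2n$-th roots of unity. Then $\kappa=1$ and $\gamma\le N$. Let $\bb_0$ have inner entries $n^{-1/2}$ and outer entries $0$. Put $C:=(32N)^9N^2$, define $\sigma$ by $\sigma^{s/(s+1)}=2CN\,2^{-n}$, and let $\bb=\bb_0+\sigma\boldsymbol\xi$.

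With probability at least $1/2$, all $|\xi_k|$ lie in $[1/N,N]$ and the bound of Theorem~\ref{thm:single} holds with $\theta=1/4$. Taking $g=1$ shows $|f|\le CN\sigma^{-s/(s+1)}=2^{n-1}$ at the outer eigenvalues. The coefficient of $z^n$ in $f$ is the mean of $f(\lambda)\lambda^{-n}$ over them, so its modulus is at most $1/2$. The mean of $f$ over the inner eigenvalues is $1$ plus this coefficient. The inner entries of $\bb$ have modulus at least $n^{-1/2}/2$. Therefore
\[
\|\hat\br\|\ge\tfrac14,\qquad\text{whereas}\qquad \|\br_\star\|\le\|(I-\bA^n)\bb\|\le4CN^{5/2}\sigma^{1/(s+1)} .
\]
For the small relaxations of Theorem~\ref{thm:main}, the stabilization polynomial changes norms only by a constant factor. Since $\sigma$ is exponentially small in $N$, the exponent $2/s$ that \eqref{eq:main} gives for $t=1$ cannot be lowered below $1/(s+1)$.
\end{Example}

\subsection{Deflation of Many Eigenvalues}
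In the ocean experiment of \cite{N16}, recycling data are fetched once and then used for all right-hand sides. We can do the same: store the state after the first system and treat each later system as system $2$. The storage is then $O(s)$ vectors for a sequence of any length. A random splitting removes all assumptions on the later right-hand sides.

\begin{Corollary}[Arbitrary Right-Hand Sides]\label{cor:defl}
There is an absolute constant $c$ with the following property. Assume (A1), (A2), exact arithmetic, $s\ge2$, and fixed relaxations with $0<|\omega_j|\le1/(N\|\bA\|)$. Let all but $m$ eigenvalues lie in the disc $|z-1|\le1/3$. For $0<\varepsilon,\theta<1$ put
\[
n_2:=s\Big\lceil\frac cs\log\frac{2N\kappa\gamma}{\varepsilon\theta}\Big\rceil,\qquad n_1:=n_2+s\Big\lceil\frac ms\log_2(2\gamma)\Big\rceil,
\]
and suppose $n_1+n_2\le N$. Run Algorithm~\ref{alg} once on a standard Gaussian vector with budget $n_1$, and store the state. Then each later right-hand side, even one that depends on $\bP$ and on earlier results, can be solved to relative residual $\varepsilon$ with probability at least $1-\theta$, using $O(s)$ vectors and at most
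\[
\frac{2m}{s}\log_2(2\gamma)+5n_2\quad\text{MVs}.
\]
\Proof
First let the second right-hand side be standard Gaussian as well, and write $b^{(\iota)}:=\bX^{-1}\bb^{(\iota)}$. Choose $h(z)=z(1-z)^{n_1-m}\ell(z)$ with $\deg\ell<m$ by interpolation at the $m$ outliers. We require $h(\lambda_k)b_k^{(1)}=-(1-\lambda_k)^{n_2}b_k^{(2)}$ if $|1-\lambda_k|\ge2/3$, and $h(\lambda_k)=0$ at the other outliers. For $\lambda_j$ in the disc, Lagrange's formula gives
\[
|h(\lambda_j)|\le3^{-n_2}\,2^{-(n_1-m-n_2)}\gamma^m\sum_k\big|b_k^{(2)}/b_k^{(1)}\big|\le3^{-n_2}\sum_k\big|b_k^{(2)}/b_k^{(1)}\big| .
\]
The vector $(I-\bA)^{n_2}\bb^{(2)}+h(\bA)\bb^{(1)}$ lies in $\bb^{(2)}+\bA\,\cU$. Hence
\[
\|\br_\star\|\le(2/3)^{n_2}\,\|b^{(2)}\|\Big(1+\|b^{(1)}\|\sum_k|b_k^{(1)}|^{-1}\Big).
\]
Here $\E\|b^{(\iota)}\|\le\kappa\sqrt N$, and $\E\sum_k|b_k^{(1)}|^{-1}\le2N$ by Lemma~\ref{lem:sens}. Apply Markov's inequality and Theorem~\ref{thm:main} with $t=2$ and $\sigma=1$. For large enough $c$, the computed residual exceeds $\varepsilon/2$ with probability at most $\theta^2/36$.

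Now let $\bb$ be any later right-hand side, scaled to $\|\bb\|=1$. Draw a fresh standard Gaussian $\boldsymbol\xi$. Starting each time from the stored state, solve for $\bb+\boldsymbol\xi$ and for $\boldsymbol\xi$, and subtract the solutions. Given the past, the law of $\bb+\boldsymbol\xi$ has a density with respect to that of $\boldsymbol\xi$ whose second moment is $\exp(2)$. By the Cauchy--Schwarz inequality, the run for $\bb+\boldsymbol\xi$ fails with probability at most $\exp(1)\,\theta/6$. So both runs succeed with probability at least $1-\theta$. By Lemma~\ref{lem:alg}, each costs at most $(m/s)\log_2(2\gamma)+(1+3/s)\,n_2$ MVs. q.e.d.
\end{Corollary}

Storing $s$ eigenvectors would remove $s$ of the $m$ outliers. Here $O(s)$ stored vectors handle all $m$ of them, and the budget spent on them in the first solve is divided by $s$ in each later run.

\section{Conclusion}
We extended the recycling idea behind \SR{} and \Mstab{} to a short-recurrence method that retains the whole sum of the earlier Krylov subspaces. Under (A1)--(A3), for prescribed budgets, suitable relaxations and $t\le s$, its residual is within a polynomial factor and $\sigma^{-2t/s}$ of the best residual in that sum. It needs fewer than twice the MVs of full recycling.

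The analysis is for exact arithmetic, and we report no experiments. We make no claim about round-off, which is likely to matter for very small relaxations and for polynomials stored by their monomial coefficients. The exponents are too large to predict residuals quantitatively. For $t\ge2$ the results concern \FR{}. Whether \Mstab{} itself, which chooses all relaxations anew, obeys a similar bound remains open.

\begin{thebibliography}{99}\small
\bibitem{AM} M. Aizenman and S. Molchanov, \emph{Localization at large disorder and at extreme energies: an elementary derivation}, Comm. Math. Phys. 157 (1993).
\bibitem{ABFH} J. I. Aliaga, D. L. Boley, R. W. Freund and V. Hern\'andez, \emph{A Lanczos-type method for multiple starting vectors}, Math. Comp. 69 (2000).
\bibitem{Banks} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, arXiv:1912.08805.
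\bibitem{BL} B. Beckermann and G. Labahn, \emph{A uniform approach for the fast computation of matrix-type Pad\'e approximants}, SIAM J. Matrix Anal. Appl. 15 (1994).
\bibitem{DK} E. Daems and A. B. J. Kuijlaars, \emph{Multiple orthogonal polynomials of mixed type and non-intersecting Brownian motions}, J. Approx. Theory 146 (2007).
\bibitem{Du} L. Du, T. Sogabe, B. Yu, Y. Yamamoto and S.-L. Zhang, \emph{A block IDR($s$) method for nonsymmetric linear systems with multiple right-hand sides}, J. Comput. Appl. Math. 235 (2011).
\bibitem{FM} V. Faber and T. Manteuffel, \emph{Necessary and sufficient conditions for the existence of a conjugate gradient method}, SIAM J. Numer. Anal. 21 (1984).
\bibitem{FN} R. W. Freund and N. M. Nachtigal, \emph{QMR: a quasi-minimal residual method for non-Hermitian linear systems}, Numer. Math. 60 (1991).
\bibitem{Gutknecht} M. H. Gutknecht, \emph{IDR explained}, Electron. Trans. Numer. Anal. 36 (2010).
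\bibitem{JMU} M. Jimbo, T. Miwa and K. Ueno, \emph{Monodromy preserving deformation of linear ordinary differential equations with rational coefficients I}, Physica D 2 (1981).
\bibitem{N15} M. Neuenhofen, \emph{Short-recurrence and -storage recycling of large Krylov-subspaces for sequences of linear systems with changing right-hand-sides}, arXiv:1512.05101.
\bibitem{N16} M. P. Neuenhofen, \emph{M($s$)stab($\ell$): A generalization of IDR($s$)stab($\ell$) for sequences of linear systems}, arXiv:1604.06043.
\bibitem{NGreif} M. P. Neuenhofen and C. Greif, \emph{Mstab: Stabilized induced dimension reduction for Krylov subspace recycling}, SIAM J. Sci. Comput. 40 (2018).
\bibitem{NGross} M. P. Neuenhofen and S. Gro\ss, \emph{Memory-efficient recycling of large Krylov-subspaces for sequences of Hermitian linear systems}, arXiv:1604.04052.
\bibitem{Parks} M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson and S. Maiti, \emph{Recycling Krylov subspaces for sequences of linear systems}, SIAM J. Sci. Comput. 28 (2006).
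\bibitem{PV} R. Peng and S. Vempala, \emph{Solving sparse linear systems faster than matrix multiplication}, Proc. SODA 2021.
\bibitem{SS} V. Simoncini and D. B. Szyld, \emph{Interpreting IDR as a Petrov--Galerkin method}, SIAM J. Sci. Comput. 32 (2010).
\bibitem{SlvG} G. L. G. Sleijpen and M. B. van Gijzen, \emph{Exploiting BiCGstab($\ell$) strategies to induce dimension reduction}, SIAM J. Sci. Comput. 32 (2010).
\bibitem{So} P. Sonneveld, \emph{On the convergence behavior of IDR($s$) and related methods}, SIAM J. Sci. Comput. 34 (2012).
\bibitem{SvG} P. Sonneveld and M. B. van Gijzen, \emph{IDR($s$): a family of simple and fast algorithms for solving large nonsymmetric systems of linear equations}, SIAM J. Sci. Comput. 31 (2008).
\bibitem{Survey} K. M. Soodhalter, E. de Sturler and M. Kilmer, \emph{A survey of subspace recycling iterative methods}, arXiv:2001.10347.
\bibitem{Yeung} M.-C. Yeung, \emph{ML($n$)BiCGStab: Reformulation, analysis and implementation}, arXiv:1011.5314.
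\bibitem{YC} M.-C. Yeung and T. F. Chan, \emph{ML($k$)BiCGSTAB: a BiCGSTAB variant based on multiple Lanczos starting vectors}, SIAM J. Sci. Comput. 21 (1999).
\end{thebibliography}

\end{document}
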